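\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\as}{\stackrel{a.s.}{\to}}
\newcommand{\dist}{\stackrel{d}{\to}}

\title{A short proof of the limit theorem for the estimated distribution of
marks of a homogeneous marked Poisson process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anevski and Pastukhov showed that the distribution of $s$ marks in a Poisson
process can be estimated, together with the thinning probabilities, from
$2s-1$ successive thinnings, and that the maximum likelihood estimator is
explicit, strongly consistent and asymptotically normal. We give a short and
self-contained proof. One linear system gives existence, uniqueness and
consistency. A polynomial that vanishes at all marks but one then gives two
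exact formulas for the estimation error, from which the normal limit and its
covariance are read off. The proof uses no Jacobian, no Vandermonde
determinant and no inverse or implicit function theorem.
\end{abstract}

\section{Introduction}

A multilayer neutron detector records how many neutrons are absorbed in each
of its layers, but not their wavelengths. Anevski and Pastukhov \cite{AP}
studied how to recover from these counts the proportions
$\bm q=(q_1,\dots,q_s)$ of the $s$ wavelengths in a beam, and the
corresponding probabilities $\bm p=(p_1,\dots,p_s)$ of passing through a
layer. Their main result, Theorem 3.3 in \cite{AP}, is that with $2s-1$ layers
the maximum likelihood estimator (mle) of $(\bm q,\bm p)$ is strongly
consistent and asymptotically normal. It rests on their Theorem 3.1, which
gives the estimator explicitly. Our goal is a simpler proof of both theorems.

Maximising the likelihood leads to the equations
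\begin{equation}\label{eq:SR}
  \sum_{r=1}^s y_r z_r^{\,j}=\hat a_j,\qquad j=0,\dots,2s-1,
\end{equation}
in the unknowns $(\bm y,\bm z)$, where the $\hat a_j$ are computed from the
data. The system goes back to Prony \cite{Prony}, Sylvester \cite{Sylvester}
and Ramanujan \cite{Ramanujan}. It also arises in moment estimation for
finite mixtures, cf.\ Blischke \cite{Blischke} for asymptotic results in the
binomial case.

In \cite{AP} the solution of \eqref{eq:SR} is quoted from
\cite{Ramanujan,Lyubich}. The Jacobian determinant of the system is then
evaluated by counting the multiplicities of its zeros, and the implicit
function theorem and the delta method are applied. The shortest route that we
know of in the literature has the same plan, but recognises the Jacobian as a
confluent Vandermonde matrix times a diagonal matrix, cf.\ Batenkov and
Yomdin \cite[Lemma 4.2]{BY}. Its inverse, which is needed for the covariance,
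is obtained by Hermite interpolation, cf.\ Gautschi \cite{Gautschi}. On both
routes the system is analysed twice: algebraically, for uniqueness and the
explicit solution, and as a smooth map of $2s$ variables, for the limit
distribution.

We dispense with the second analysis. The first one, carried out by Prony's
linear system and Jacobi's division argument for Gaussian quadrature
\cite{Jacobi}, already gives consistency. For the limit distribution we
multiply the Lagrange polynomial at the true probabilities by the one at the
estimated probabilities. The product removes all marks but one from both the
true and the fitted model, and what remains is a calculation with a single
mark. Related devices occur in work on error bounds. Wu and Yang \cite{WY}
compare two discrete distributions by interpolation on the union of their
supports, and Katz, Diab and Batenkov \cite{KDB} bound the errors of the
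weights in Prony's method by evaluating perturbed Lagrange polynomials at the
true nodes. What we add is the use of the two exact identities in
Lemma~\ref{lem:error} to obtain the limit distribution.

The paper is arranged as follows. Section~\ref{sec:model} describes the
model. In Section~\ref{sec:mle} we solve the moment equations, in
Theorem~\ref{thm:solution}, and prove the main result,
Theorem~\ref{thm:main}. In Section~\ref{sec:order} we deduce the results of
\cite{AP} on order restricted estimation, and in Section~\ref{sec:disc} we
compare our statements with the original ones.

\section{Description of the model and the data}\label{sec:model}

Neutrons arrive during a fixed time interval $[0,t]$ according to a Poisson
process with known intensity $\lambda$, and meet $k$ successive layers.
Independently of the others, each neutron has mark $r\in\{1,\dots,s\}$ with
probability $q_r$. Given this mark, it passes each layer that it reaches with
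probability $p_r$, and is otherwise absorbed there. Throughout the paper
\begin{equation}\label{eq:ass}
  k=2s-1,\qquad 1>p_1>\dots>p_s>0,\qquad q_1,\dots,q_s>0 .
\end{equation}

A neutron is thus absorbed in layer $i$ with probability
\[
  m_i=m_i(\bm q,\bm p)=\sum_{r=1}^s q_r(1-p_r)p_r^{i-1}.
\]
If $N$ neutrons arrive and $X_i$ of them are absorbed in layer $i$, then
\[
  E\prod_{i} v_i^{X_i}=E\Bigl(1+\sum_{i} m_i(v_i-1)\Bigr)^{N}
  =\prod_{i} e^{\lambda t m_i(v_i-1)},\qquad 0\le v_i\le 1,
\]
which proves the following standard fact.

\begin{lemma}\label{lem:poisson}
The counts $X_1,\dots,X_k$ are independent Poisson variables with means
$\lambda t m_1,\dots,\lambda t m_k$.
\end{lemma}

The data are $n$ independent copies $(X_{1j},\dots,X_{kj})$ of these counts.
Put $\hat b_{n,i}=(n\lambda t)^{-1}\sum_{j=1}^n X_{ij}$. By the strong law of
large numbers and the central limit theorem,
\begin{equation}\label{eq:clt}
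  \hat{\bm b}_n\as\bm m,\qquad
  \sqrt n(\hat{\bm b}_n-\bm m)\dist
  \mathcal N\bigl(\bm 0,(\lambda t)^{-1}\operatorname{diag}(\bm m)\bigr).
\end{equation}

\section{Maximum likelihood estimation of $(\bm q,\bm p)$}\label{sec:mle}

The likelihood is continuous on the compact parameter space
\[
  \mathcal F=\{(\bm y,\bm z)\in[0,1]^{2s}: y_1+\dots+y_s=1\}.
\]
We let $(\hat{\bm q}_n,\hat{\bm p}_n)$ be any maximiser, with its pairs
labelled so that $\hat p_{n,1}\ge\dots\ge\hat p_{n,s}$. Up to an additive
constant, and with $0\log 0=0$, the log likelihood is
\[
  n\lambda t\sum_{i=1}^k
  \bigl(\hat b_{n,i}\log m_i(\bm y,\bm z)-m_i(\bm y,\bm z)\bigr).
\]
For $b\ge0$, the function $u\mapsto b\log u-u$ on $[0,\infty)$ has its only
maximum at $u=b$. Therefore, \emph{if the system
\begin{equation}\label{eq:fit}
  y_1+\dots+y_s=1,\qquad m_i(\bm y,\bm z)=\hat b_{n,i},\quad i=1,\dots,k,
\end{equation}
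has a solution in $\mathcal F$, then the maximisers of the likelihood are
exactly its solutions in $\mathcal F$.}

\subsection{The moment equations and their solution}

Let $\Pi_d$ be the space of real polynomials in $x$ of degree at most $d$,
with coefficientwise convergence. The polynomials $1$ and
$e_i=(1-x)x^{i-1}$, $i=1,\dots,k$, form a basis of $\Pi_k$. We define linear
functionals $L$ and $L_n$ on $\Pi_k$ by
\[
  Lf=\sum_{r=1}^s q_rf(p_r),\qquad\qquad L_n1=1,\quad L_ne_i=\hat b_{n,i}.
\]
Since $L1=1$ and $Le_i=m_i$, we have $L_n\as L$ by \eqref{eq:clt}. By
linearity, \eqref{eq:fit} is equivalent to
\begin{equation}\label{eq:quad}
  L_nf=\sum_{r=1}^s y_rf(z_r)\qquad\text{for all }f\in\Pi_k,
\end{equation}
and so to \eqref{eq:SR} with
$\hat a_j=L_nx^j=1-\hat b_{n,1}-\dots-\hat b_{n,j}$.

Following Prony, we look for a polynomial $P_n=x^s+c_1x^{s-1}+\dots+c_s$ with
\begin{equation}\label{eq:orth}
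  L_n(P_ng)=0\qquad\text{for all }g\in\Pi_{s-1}.
\end{equation}
Taking $g=1,x,\dots,x^{s-1}$ shows that this is the linear system
\[
  \bm C_n\bm c=-(\hat a_s,\dots,\hat a_{2s-1})^T,\qquad
  \bm C_n=\bigl(L_n(x^{i-1}x^{s-j})\bigr)_{i,j=1}^s .
\]
When $\bm C_n$ is invertible, we put $c_0=1$ and define Ramanujan's function
\[
  \varphi(\theta)=\frac{d_1+d_2\theta+\dots+d_s\theta^{s-1}}
                       {1+c_1\theta+\dots+c_s\theta^s},\qquad
  d_i=\sum_{j=0}^{i-1}c_j\hat a_{i-1-j}.
\]
Finally, for a vector $\bm z$ with distinct components, we write
$\ell_r^{\bm z}=\prod_{j\ne r}(x-z_j)/(z_r-z_j)$ for the Lagrange polynomial,
which is $1$ at $z_r$ and $0$ at the other $z_j$, and we put
$\ell_r=\ell_r^{\bm p}$.

\begin{theorem}\label{thm:solution}
{\rm (i)} Almost surely, for all large $n$ the matrix $\bm C_n$ is invertible
and \eqref{eq:fit} has a solution
$(\tilde{\bm q}_n,\tilde{\bm p}_n)\in\mathcal F$, and these solutions
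converge to $(\bm q,\bm p)$.

{\rm (ii)} Whenever $\bm C_n$ is invertible and \eqref{eq:fit} has a solution
$(\bm y,\bm z)$, the $z_r$ are distinct, the solution is unique up to the
order of the pairs $(y_r,z_r)$, and it is given by the expansion
\begin{equation}\label{eq:pf}
  \varphi(\theta)=\sum_{r=1}^s\frac{y_r}{1-z_r\theta}.
\end{equation}
\end{theorem}

\begin{proof}
(i) Fix an outcome for which $L_n\to L$. With $L$ in place of $L_n$, the
linear system \eqref{eq:orth} is solved by $P=\prod_r(x-p_r)$. It is also
nonsingular: if $f\in\Pi_{s-1}$ and $L(fg)=0$ for all $g\in\Pi_{s-1}$, then
$\sum_rq_rf(p_r)^2=0$, so $f$ has $s$ zeros and $f=0$. Hence $\bm C_n$ is
invertible for large $n$, and $P_n\to P$.

Since $P$ changes sign at each $p_r$, the intermediate value theorem shows
that for large $n$ the polynomial $P_n$ has $s$ real zeros
$\tilde p_{n,1}>\dots>\tilde p_{n,s}$, and that $\tilde{\bm p}_n\to\bm p$.
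Consequently
\[
  \tilde q_{n,r}:=L_n\ell_r^{\tilde{\bm p}_n}\to L\ell_r=q_r .
\]
For $f\in\Pi_k$, the polynomial
$f-\sum_rf(\tilde p_{n,r})\ell_r^{\tilde{\bm p}_n}$ vanishes at the zeros of
$P_n$, so it equals $P_ng$ with $g\in\Pi_{s-1}$. Applying $L_n$ shows that
$(\tilde{\bm q}_n,\tilde{\bm p}_n)$ solves \eqref{eq:quad}. In particular
$\sum_r\tilde q_{n,r}=1$, and by \eqref{eq:ass} the solution lies in
$\mathcal F$ for large $n$.

(ii) By \eqref{eq:quad}, every monic polynomial of degree $s$ that vanishes
at $z_1,\dots,z_s$ satisfies \eqref{eq:orth}, and so equals $P_n$. If two of
the $z_r$ were equal, there would be more than one such polynomial. Thus the
$z_r$ are distinct and are the zeros of $P_n$, and \eqref{eq:quad} gives
$y_r=L_n\ell_r^{\bm z}$. This proves uniqueness.

The denominator of $\varphi$ is now $\prod_r(1-z_r\theta)$, so its product
with the right side of \eqref{eq:pf} is a polynomial of degree less than $s$.
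By \eqref{eq:SR} that right side is
$\sum_{j<2s}\hat a_j\theta^j+O(\theta^{2s})$, so the coefficients of the
product are $d_1,\dots,d_s$. This proves \eqref{eq:pf}. Any expansion of
$\varphi$ of this form has the same power series, and so gives a solution of
\eqref{eq:SR}.
\end{proof}

\subsection{Consistency and asymptotic normality of the mle}

The next lemma gives the estimation error exactly, one mark at a time.

\begin{lemma}\label{lem:error}
Let $(\bm y,\bm z)$ solve \eqref{eq:quad}, fix $r$, and let $w\in\Pi_{2s-2}$
vanish at $p_j$ and at $z_j$ for all $j\ne r$. Then
\begin{align}
  (L_n-L)\bigl((x-z_r)w\bigr)&=q_rw(p_r)\,(z_r-p_r),\label{eq:errp}\\
  (L_n-L)\,w&=w(z_r)\,(y_r-q_r)+q_r\bigl(w(z_r)-w(p_r)\bigr).\label{eq:errq}
\end{align}
\end{lemma}

\begin{proof}
For $f=(x-z_r)w$ and for $f=w$ the terms with $j\ne r$ vanish in both $L_nf$
and $Lf$, so that $(L_n-L)f=y_rf(z_r)-q_rf(p_r)$.
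\end{proof}

To state the limit we define, for $r=1,\dots,s$, the polynomials
\[
  h_r=\bigl(1-2\ell_r'(p_r)(x-p_r)\bigr)\ell_r^2,\qquad
  h_{s+r}=q_r^{-1}(x-p_r)\ell_r^2 ,
\]
and let $\bm B$ be the $2s\times k$ matrix of coefficients in
$h_j=h_j(1)+\sum_{i=1}^kB_{ji}e_i$.

\begin{theorem}\label{thm:main}
Under \eqref{eq:ass}, as $n\to\infty$, the mle satisfies
$(\hat{\bm q}_n,\hat{\bm p}_n)\as(\bm q,\bm p)$ and
\[
  \sqrt n\bigl((\hat{\bm q}_n,\hat{\bm p}_n)-(\bm q,\bm p)\bigr)
  \dist\mathcal N(\bm 0,\bm\Sigma^2),\qquad
  \bm\Sigma^2=(\lambda t)^{-1}\bm B\operatorname{diag}(\bm m)\bm B^T .
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:solution} and the observation at \eqref{eq:fit}, almost
surely $(\hat{\bm q}_n,\hat{\bm p}_n)=(\tilde{\bm q}_n,\tilde{\bm p}_n)$ for
all large $n$. This proves strong consistency. It also allows us to work on
the event that this equality holds, since its probability tends to one.

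Put $G_n=\sqrt n(L_n-L)$. By \eqref{eq:clt}, $G_n$ is bounded in probability,
so $G_nf_n=G_nf+o_P(1)$ for any random $f_n\in\Pi_k$ with $f_n\as f$. Fix $r$
and apply Lemma~\ref{lem:error} to the mle, with $w$ equal to
\[
  w_n=\ell_r\,\ell_r^{\hat{\bm p}_n}\as\ell_r^2 .
\]
Both $w_n(p_r)$ and $w_n(\hat p_{n,r})$ tend to $1$. Thus \eqref{eq:errp}
gives
\[
  \sqrt n(\hat p_{n,r}-p_r)
  =\frac{G_n\bigl((x-\hat p_{n,r})w_n\bigr)}{q_rw_n(p_r)}
  =G_nh_{s+r}+o_P(1).
\]
By \eqref{eq:errq} and the mean value theorem, there is a $\xi_n$ between
$p_r$ and $\hat p_{n,r}$ such that
\[
  \sqrt n(\hat q_{n,r}-q_r)
  =\frac{G_nw_n-q_rw_n'(\xi_n)\sqrt n(\hat p_{n,r}-p_r)}{w_n(\hat p_{n,r})}
  =G_nh_r+o_P(1),
\]
where we used that $w_n'(\xi_n)\to2\ell_r'(p_r)$. Finally $G_n1=0$, so
$(G_nh_j)_{j=1}^{2s}=\bm B\sqrt n(\hat{\bm b}_n-\bm m)$, and the result
follows from \eqref{eq:clt} and Slutsky's lemma.
\end{proof}

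\section{Estimation under an order restriction}\label{sec:order}

For completeness we also derive Theorems 4.1 and 4.2 of \cite{AP}, by the
localisation argument of \cite{JW,AP2}. Suppose that $\bm q$ belongs to the
cone $\mathcal Q^*=\{\bm y\in\mathbb R^s:y_1\ge\dots\ge y_s\}$, and let
$\hat{\bm q}_n^*$ be the Euclidean projection of $\hat{\bm q}_n$ on
$\mathcal Q^*$. We have labelled the mle by sorting $\hat{\bm p}_n$, so the
cases of known and of estimated index order need no separate treatment. Let
$\eta$ be the projection on the larger cone
\[
  \mathcal K=\{\bm y\in\mathbb R^s:
     y_r\ge y_{r+1}\text{ whenever }q_r=q_{r+1}\},
\]
that is, isotonic regression within each flat region of $\bm q$.

\begin{theorem}\label{thm:order}
If \eqref{eq:ass} holds and $\bm q\in\mathcal Q^*$, then
$\hat{\bm q}_n^*\as\bm q$ and
$\sqrt n(\hat{\bm q}_n^*-\bm q)\dist\eta(\bm Q)$, where $\bm Q$ is centred
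normal and its covariance is the upper left $s\times s$ block of
$\bm\Sigma^2$.
\end{theorem}

\begin{proof}
The map $\eta$ is continuous, so $\eta(\hat{\bm q}_n)\as\eta(\bm q)=\bm q$.
Almost surely, for large $n$, the vector $\eta(\hat{\bm q}_n)$ therefore
decreases strictly wherever $\bm q$ does. It then lies in
$\mathcal Q^*\subset\mathcal K$, and hence equals $\hat{\bm q}_n^*$. Since
$\mathcal K$ is a cone and $\mathcal K-\bm q=\mathcal K$,
\[
  \sqrt n\bigl(\eta(\hat{\bm q}_n)-\bm q\bigr)
  =\eta\bigl(\sqrt n(\hat{\bm q}_n-\bm q)\bigr)\dist\eta(\bm Q)
\]
by Theorem~\ref{thm:main} and the continuous mapping theorem.
\end{proof}

\section{Discussion}\label{sec:disc}

We have obtained the results of \cite{AP} from the limits \eqref{eq:clt},
one $s\times s$ linear system and calculus in one variable. It remains to
compare the statements. Nothing in this section is used in the proofs.

The assumption $q_r>0$ is tacit in \cite{AP}, where the determinants that
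must be nonzero contain the factor $q_1\cdots q_s$. It cannot be removed: if
$q_r=0$, then the law of the data does not depend on $p_r$.

Our $\bm C_n$ is the matrix $\bm C(\hat{\bm a}_n)$ of \cite{AP}. Its
invertibility is used in the proof of Theorem 3.1 there, although the
statement does not mention it, and it too is necessary. Indeed, let
$\bm C_n$ be singular and let $(\bm y,\bm z)$ be a solution, as happens when
$s>1$ and no neutron is detected. If two of the $z_r$ coincide, weight can be
moved between them. Otherwise take $0\ne f\in\Pi_{s-1}$ with $L_n(fg)=0$ for
all $g\in\Pi_{s-1}$. The choice $g=\ell_r^{\bm z}$ gives $y_rf(z_r)=0$ for
every $r$, so some $y_r$ is zero and the corresponding $z_r$ is arbitrary. In
both cases uniqueness fails.

The covariance in \cite{AP} is expressed through the inverse of the Jacobian
$\bm J$ of \eqref{eq:SR} at $(\bm q,\bm p)$. The row of monomial coefficients
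of $f\in\Pi_k$, multiplied by $\bm J$, is
\[
  \bigl(f(p_1),\dots,f(p_s),\,q_1f'(p_1),\dots,q_sf'(p_s)\bigr),
\]
and for $f=h_j$ this is the $j$th unit vector. So the $h_j$, which are the
fundamental polynomials of Hermite interpolation up to the factors
$q_r^{-1}$, give the rows of $\bm J^{-1}$, as in \cite{Gautschi}. Our
formulas therefore agree with those of \cite{AP} after two small corrections
to the latter: the covariance of $\sqrt n(\hat{\bm b}_n-\bm m)$ needs the
factor $(\lambda t)^{-1}$, and the formula for $\bm c$ needs a minus sign.

\end{document}
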